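\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{On the Optimality of the Product Rule for Independent Feature Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Keywords:} Combining Classifiers; Product Rule; VC Dimension; Sample Complexity.

\begin{abstract}
We ask how much data is needed, when $N$ feature vectors are independent given the class, to match the best classifier on their concatenation. The competing classifiers need only have VC dimension at most $V$ in each vector when the others are held fixed, and the distribution of each vector is arbitrary. We prove that
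(1)~for two classes, the optimal sample size for excess error $\varepsilon$ is $V N^{2-1/(V+1)}/\varepsilon^2$, up to absolute constants;
(2)~a product rule with separately trained factors attains this bound, apart from an additional term that matters only when the sample is very large compared with $N$ and $V$;
(3)~for any number of classes, a product rule that matches the best concatenated classifier can be found in polynomial time, given learners for the individual vectors.
\end{abstract}

%--------------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------------

When an object is described by several feature vectors, or \emph{views}, one can concatenate them and train a single classifier, or train one classifier per view and combine the outputs. The \emph{product rule} combines them by multiplying their confidences.

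Kittler \emph{et al} \cite{Kittler} derive this rule from conditional independence, and Alexandre \emph{et al} \cite{Alexandre} compare it with the sum rule. Cicconet \cite{Cicconet} shows that it coincides with concatenation for uncorrelated Gaussian views, and suggests it as a remedy for the curse of dimensionality. These justifications suppose that the confidences are the true likelihoods or posteriors, which cannot be estimated without a model. It remains to ask whether a \emph{trained} product rule can replace concatenation when no model is correct, and how many examples this takes.

On the statistical side, Cai and Daskalakis \cite{CD} consider the events in an $N$-fold product space whose one-coordinate sections have VC dimension $V$. They show that $VN^2/\varepsilon^2$ samples, up to logarithmic factors, suffice to estimate the probabilities of all these events under a product measure. Guo \emph{et al} \cite{Guo} obtain bounds linear or nearly linear in $N$ for bounded alphabets and for monotone problems; see also \cite{Lin}. Holzman \emph{et al} \cite{HMS} characterize when uniform estimation on product spaces is possible. To our knowledge the optimal dependence on $N$ was open, and no superlinear lower bound was known.

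On the computational side, Marcussen \emph{et al} \cite{MPV} and Dwork and Tankala \cite{DT} treat two classes with identically distributed views. They compare efficient tests with the likelihood ratio test of a simulated problem. We use this idea too. Those works concern circuit size rather than optimal sample size.

Our results are stated in terms of
\[
\Delta=\sqrt{V/n}\;N^{1-\frac{1}{2V+2}},
\]
where $n$ is the number of examples per class. We prove that
(1)~for two classes, and all $N,V,n\ge1$, the minimax excess error is $\min\{1,\Delta\}$ up to absolute constants, and the same holds for uniform estimation under product measures (Facts~\ref{f:uniform} and~\ref{f:lower});
(2)~a product rule whose factors are trained separately, followed by the choice of one threshold, has excess error $O(\Delta+\sqrt{N/n}\,\log 2n)$ (Fact~\ref{f:product});
(3)~for $K$ classes, a product rule within $\varepsilon$ of the best concatenated classifier can be built with polynomially many calls to single-view learners (Fact~\ref{f:efficient}).

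The Gaussian equivalence of \cite{Cicconet} thus has a distribution-free counterpart. The quadratic dependence on $N$ in \cite{CD} can be improved for every fixed $V$, and it is optimal once $V\ge\log N$.

%--------------------------------------------------------------------
\section{Theoretical Facts}
%--------------------------------------------------------------------

\begin{definition}
Let $X_i\in\cX_i$, $i=1,\dots,N$, be the views, and let $Y$ be the class, which takes $K$ values with priors $\pi_k$. Let $P_{ik}$ be the law of $X_i$ given $Y=k$. The views are \emph{conditionally independent} if the law of $X=(X_1,\dots,X_N)$ given $Y=k$ is $\bigotimes_iP_{ik}$. The \emph{product rule} with confidences $p_{ik}:\cX_i\to[0,\infty)$ outputs the first $k$ that maximizes $\prod_ip_{ik}(x_i)$.
\end{definition}

\begin{definition}\label{d:adm}
An \emph{$i$-section} of $A\subseteq\prod_j\cX_j$ is a subset of $\cX_i$ obtained from $A$ by fixing all coordinates but the $i$-th. Let $\cH_i$ be a family of subsets of $\cX_i$ with VC dimension at most $V$, where $V\ge1$. A set $A$ is \emph{admissible} if, for each $i$, every $i$-section of $A$ belongs to $\cH_i$ or has its complement in $\cH_i$. A classifier $f$ is admissible if all its regions $\{f=k\}$ are. We put
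\[
\err(f)=\Pr(f(X)\ne Y),\qquad \opt=\inf\{\err(f): f\text{ admissible}\}.
\]
\end{definition}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line, and $Pu=\int u\,dP$. We make the usual measurability assumptions of VC theory, which hold automatically on countable spaces. In Facts~\ref{f:uniform}--\ref{f:lower} the classes are $0$ and $1$, their priors are equal, and the views are conditionally independent.

The first three facts are tools. Replacing the factors of a product measure one at a time costs the sum of $N$ errors. We begin by showing that a variance can be subtracted from each of them.

\begin{fact}\label{f:tensor}
Let $A\subseteq\prod_i\cX_i$, and let $\cU_i$ be a set of functions $\cX_i\to[0,1]$ containing every average of indicators of $i$-sections of $A$. For $0<t\le1/2$ and probability measures $P_i,Q_i$ on $\cX_i$, put
\[
D_i=\sup_{u\in\cU_i,\ 0\le a\le1}\bigl\{|P_iu-Q_iu|-t\,(P_i+Q_i)[(u-a)^2]\bigr\}.
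\]
Then $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ satisfy $|P(A)-Q(A)|\le t+2\sum_iD_i$.
\end{fact}

\begin{proof}
Let $R_i=(P_i+Q_i)/2$, $R=\bigotimes_iR_i$ and $\phi(z)=z+2tz(1-z)$, so that $0\le\phi'\le2$ on $[0,1]$. Let $u_i(x_1,\dots,x_i)$ be the integral of $1_A$ over the remaining coordinates under $P$. For fixed $x_1,\dots,x_{i-1}$ we have $u_i\in\cU_i$ and $P_iu_i=u_{i-1}$. Since $\phi$ is quadratic,
\[
R_i\phi(u_i)-\phi(u_{i-1})=\tfrac12\phi'(u_{i-1})(Q_iu_i-P_iu_i)-t(P_i+Q_i)[(u_i-u_{i-1})^2]\le D_i .
\]
Integrate under $R$ and sum over $i$. As $\phi(u_N)=1_A$ and $\phi(u_0)\le P(A)+t/2$, we get
\[
R(A)\le P(A)+t/2+\textstyle\sum_iD_i .
\]
The value of $D_i$ is unchanged when each $u$ is replaced by $1-u$. The same argument for $Q$ and the complement of $A$ therefore gives $Q(A)\le R(A)+t/2+\sum_iD_i$. Add the two inequalities, and then exchange $P$ and $Q$.
\end{proof}

\begin{definition}\label{d:hull}
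Fix one view, with space $\cX$ and family $\cH$. Let $\cU$ be the set of measurable functions whose restriction to each finite set is a convex combination of indicators of members of $\cH$ and of their complements. Put $\cD=\{u-a:u\in\cU,\ 0\le a\le1\}$. Given $x_1,\dots,x_n\in\cX$, identify a function $d$ with the Euclidean vector $n^{-1/2}(d(x_1),\dots,d(x_n))$, and let $\cB$ be the convex hull of the vectors $\pm1_S$, $S\in\cH\cup\{\cX\}$.
\end{definition}

The set $\cU$ contains all averages of sections of admissible sets. Also $\cD=-\cD$, the functions in $\cD$ are bounded by $1$, and $\cD\subseteq2\cB$ as a set of vectors.

The exponent in the next fact is the classical one for convex hulls of VC classes \cite{BP,VW}. We include a proof because we need the dependence on $V$. It combines the projection argument of \cite{BKP} with the small-ball argument of \cite{Tal93}. The standard Gaussian inequalities used below can be found in \cite{LT}.

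\begin{fact}\label{f:width}
Let $g$ be a standard Gaussian vector in $\mathbb R^n$, and let $\omega(\sigma)=\sqrt V\sigma^{1/(V+1)}$. For $0<\sigma\le1$,
\[
\E\sup\{\langle g,d\rangle:d\in\cB,\ \|d\|\le\sigma\}\le C\omega(\sigma).
\]
Moreover, $\cD$ contains a $\sigma$-net of itself with at most $\exp(C\omega(\sigma)^2/\sigma^2)$ elements.
\end{fact}

\begin{proof}
By Haussler's theorem \cite{Haussler}, for $r\le1$ the indicators of $\cH$ have an $r$-net of size at most $e(V+1)(2e/r^2)^V$. Hence the finite set of vectors $T=\{1_S:S\in\cH\cup\{\cX\}\}$ contains an $r$-net of size at most $(6/r)^{2V}$ for every $r\le6$. Put
\[
J=\sigma^{-2V/(V+1)},\qquad r_\ell=6\sigma^{1/(V+1)}2^{-\ell}.
\]
Choose $r_\ell$-nets $T_\ell$ with $|T_\ell|\le J4^{\ell V}$, for $\ell=0,1,\dots$, until $T_\ell=T$. For $\ell\ge1$, a \emph{link} of level $\ell$ is the difference between a point of $T_\ell$ and one chosen nearest point of $T_{\ell-1}$. Its norm is at most $r_{\ell-1}$. Every point of $T$ is a point of $T_0$ plus one link of each level.

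Let $\Pi$ be the projection onto the orthogonal complement of $T_0$, and let
\[
F=\{z:|\langle z,\Pi h\rangle|\le3\sqrt{\ell V}\,r_{\ell-1}\text{ for all $\ell$ and all links $h$ of level $\ell$}\}.
\]
Summing over the levels gives $|\langle z,\Pi d\rangle|\le C\omega(\sigma)$ for $z\in F$ and $d\in\cB$. By \v{S}id\'ak's inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
\[
\Pr(g\in F)\ge\prod_{\ell\ge1}\bigl(1-e^{-9\ell V/2}\bigr)^{J4^{\ell V}}\ge e^{-J}.
\]
Gaussian concentration gives $\Pr(g\in F)\le\exp(-\frac12(\E\operatorname{dist}(g,F))^2)$, so $\E\operatorname{dist}(g,F)\le\sqrt{2J}$. If $z$ is the point of $F$ nearest to $g$, then
\[
\langle g,d\rangle=\langle(I-\Pi)g,d\rangle+\langle g-z,\Pi d\rangle+\langle z,\Pi d\rangle .
\]
The rank of $I-\Pi$ is at most $J$. The expected supremum is therefore at most $\sigma\sqrt J+\sigma\sqrt{2J}+C\omega(\sigma)$. Since $\sigma\sqrt J=\sigma^{1/(V+1)}$, the first claim follows.

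Differences of elements of $\cD$ lie in $4\cB$. By the first claim and Sudakov's minoration, for $r\le1$ the part of $\cD$ within $2r$ of one of its points contains an $r$-net of log-cardinality at most $C\omega(r)^2/r^2=CVr^{-2V/(V+1)}$. Apply this successively at the scales $r=2^j\sigma\le1$, from the largest down. The sum of these bounds is at most twice the one for $j=0$, because $2V/(V+1)\ge1$.
\end{proof}

The next fact bounds two offset processes, in the sense of \cite{LRS}. Let $\Gamma=\{(j-\frac12)/n:j=1,\dots,n\}$, and let $\mathcal M$ be the set of nondecreasing or nonincreasing functions $\Gamma\to[-1,1]$.

\begin{fact}\label{f:offset}
Let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_s|\le1$ and conditional variances $v_s$. Let $0<t\le1$.

(a) If $x_1,\dots,x_n\in\cX$ are fixed and $t\ge\Delta$, then
\[
\E\sup_{d\in\cD}\frac1n\sum_s\bigl(\xi_sd(x_s)-tv_sd(x_s)^2\bigr)\le\frac{Ct}N .
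\]

(b) If $p_1,\dots,p_n\in\Gamma$ is a predictable sequence and $t\ge\sqrt{N/n}\,\log2n$, then
\[
\E\sup_{d\in\mathcal M}\frac1n\sum_s\bigl(\xi_sd(p_s)-tv_sd(p_s)^2\bigr)\le\frac{Ct}N .
\]
\end{fact}

\begin{proof}
Let $0<\lambda\le1$, and let $(w_s)$ be predictable with $|w_s|\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the variable $\exp\sum_s(\lambda\xi_sw_s-\lambda^2v_sw_s^2)$ has mean at most $1$. So, for any family of at most $J$ such sequences,
\begin{equation}\label{e:finite}
\E\max_w\sum_s(\xi_sw_s-\lambda v_sw_s^2)\le\frac{\log J}\lambda .
\end{equation}

(a) Take $\sigma=N^{-1/2}$, so that $\Delta=N\omega(\sigma)/\sqrt n$. Write $d=d_0+h$, with $d_0$ in the net of Fact~\ref{f:width}, $h\in4\cB$ and $\|h\|\le\sigma$. Since $d^2\ge d_0^2/2-h^2$, the average in (a) is at most
\[
\frac1n\sum_s\Bigl(\xi_sd_0(x_s)-\frac t2v_sd_0(x_s)^2\Bigr)+\frac1n\sum_s\xi_sh(x_s)+t\sigma^2 .
\]
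We bound the first term by \eqref{e:finite}. The supremum over $h$ of the second is a convex function of $(\xi_1,\dots,\xi_n)$. Its mean can only increase when $\xi_n,\xi_{n-1},\dots,\xi_1$ are replaced in turn by independent random signs, and again when the signs are replaced by $\sqrt{\pi/2}$ times standard Gaussians. Fact~\ref{f:width} then applies. The total is at most
\[
C\Bigl(\frac{\omega(\sigma)^2}{\sigma^2tn}+\frac{\omega(\sigma)}{\sqrt n}+t\sigma^2\Bigr)
=\frac CN\Bigl(\frac{\Delta^2}t+\Delta+t\Bigr)\le\frac{3Ct}N .
\]

(b) We have
\[
d=\int_0^1(1_{\{d>a\}}-1_{\{d<-a\}})\,da,\qquad d^2=\int_0^12a\,(1_{\{d>a\}}+1_{\{d<-a\}})\,da ,
\]
and these level sets are initial or final segments of $\Gamma$. Let $M_a$ be the maximum of $\sum_s(\pm\xi_s-atv_s)1_I(p_s)$ over both signs and all such segments $I$. The sum in (b) is at most $2\int_0^1M_a\,da$. Use $M_a\le n$ for $a\le1/n$. For larger $a$, \eqref{e:finite} gives $\E M_a\le\log(4n)/(at)$. The left side of (b) is thus at most $C\log^2(2n)/(tn)\le Ct/N$.
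\end{proof}

\begin{fact}\label{f:uniform}
Let $P=\bigotimes_iP_i$, and let $\hat P=\bigotimes_i\hat P_i$ be the product of the empirical marginals of $n$ independent samples from $P$. Then
\[
\E\sup_{A\text{ admissible}}|\hat P(A)-P(A)|\le C\Delta .
\]
In particular, $n$ examples of each class yield a classifier $\hat f$ with $\E\err(\hat f)\le\opt+C\Delta$.
\end{fact}

\begin{proof}
We may assume $t=\Delta\le1/2$. Apply Fact~\ref{f:tensor} with $Q_i=\hat P_i$ and the sets $\cU_i$ of Definition~\ref{d:hull}, which serve for all admissible $A$ at once. Let $(x_s)$ be the sample in view $i$, $(x_s')$ an independent copy, and $(\xi_s)$ independent random signs. By Jensen's inequality and symmetry,
\begin{align*}
\E D_i&\le\E\sup_{d\in\cD}\frac1n\sum_s\bigl(\xi_s(d(x_s)-d(x'_s))-td(x_s)^2-td(x'_s)^2\bigr)\\
&\le2\,\E\sup_{d\in\cD}\frac1n\sum_s\bigl(\xi_sd(x_s)-td(x_s)^2\bigr).
\end{align*}
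This is at most $Ct/N$ by Fact~\ref{f:offset}(a), which proves the first claim. For the second, estimate both class-conditional laws in this way, and choose an admissible classifier whose estimated error is within $\Delta$ of the infimum.
\end{proof}

This classifier is found by a search on the concatenated vectors. We now show that the product rule does as well.

\begin{fact}\label{f:product}
There is a randomized procedure that takes $2n$ examples of each class and returns functions $p_i:\cX_i\to(0,1)$ and a number $\theta>0$, with the following properties. Each $p_i$ is computed from $\cH_i$, the numbers $N$ and $V$, and the labelled examples of view $i$ alone. The product rule $\hat f$ with confidences $p_{i1}=p_i$ and $p_{i0}=\theta^{1/N}(1-p_i)$ satisfies
\[
\E\err(\hat f)\le\opt+C\bigl(\Delta+\sqrt{N/n}\,\log2n\bigr).
\]
That is, separately trained confidences match every admissible classifier on the concatenated vectors, whatever the distributions of the views.
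\end{fact}

\begin{proof}
Put $t=\Delta+\sqrt{N/n}\,\log2n$. We may assume $t\le1/4$, and then $t\ge t^2\ge N/n$. The first two steps concern a single view, whose index we omit.

\emph{A forecasting game.} We use the minimax approach to calibration \cite{Hart}, with two kinds of tests as in \cite{GHKRW,OKK}. Fix $x_1,\dots,x_n$. One player chooses $y\in\{0,1\}^n$. The other chooses a strategy that gives each forecast $p_s\in\Gamma$ as a function of $y_1,\dots,y_{s-1}$, and pays
\begin{align*}
\Psi={}&\sup_{d\in\cD}\frac1n\sum_s\bigl((y_s-p_s)d(x_s)-tp_s(1-p_s)d(x_s)^2\bigr)\\
&+\sup_{d\in\mathcal M}\frac1n\sum_s\bigl((y_s-p_s)d(p_s)-tp_s(1-p_s)d(p_s)^2\bigr).
\end{align*}
Both suprema are nonnegative, and the game is finite. Against any given law of $y$, let $r_s=\E[y_s\mid y_1,\dots,y_{s-1}]$, and let $p_s$ be a nearest point of $\Gamma$. Replacing $y_s-p_s$ by $\xi_s=y_s-r_s$, and $p_s(1-p_s)$ by $v_s=r_s(1-r_s)$, changes $\Psi$ by at most $2/n\le2t/N$. Fact~\ref{f:offset} then gives $\E\Psi\le\eta$, where $\eta=Ct/N$. By von Neumann's minimax theorem, some randomized strategy has $\E\Psi\le\eta$ for every $y$. Fix one such strategy for each trace of $\cH$ on $(x_1,\dots,x_n)$, driven by a uniform seed in $[0,1]$.

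\emph{Training one view.} Draw independent fair bits $y_1,\dots,y_n$, and let $x_s$ be the $s$-th example of class $y_s$. The pairs $(x_s,y_s)$ are independent copies of $(X,Y)$. Draw also a seed and a uniform index $\tau\in\{1,\dots,n\}$. Define $p(x)$ as the forecast in round $\tau$ of the strategy for
\[
(x_1,\dots,x_{\tau-1},x,x_{\tau+1},\dots,x_n),
\]
given the labels $y_1,\dots,y_{\tau-1}$.

Let $(X,Y)$ be a fresh example, and write $p=p(X)$. Counting all the randomness of training, $(X,p,Y)$ has the law of $(x_\tau,p_\tau,y_\tau)$ in the game. Since $\cD$ and $\mathcal M$ are symmetric,
\begin{equation}\label{e:cal}
|\E[(Y-p)d]|\le t\,\E[p(1-p)d^2]+\eta
\end{equation}
for each fixed $d\in\cD$, evaluated at $X$, and each fixed $d\in\mathcal M$, evaluated at $p$.

On $\cX\times\Gamma$, let $\mu$ be the law of $(X,p)$, and let $P'_k$ be its law given $Y=k$. Put $q=\E p\in(0,1)$, and define probability measures by
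\[
dQ_1=\frac pq\,d\mu,\qquad dQ_0=\frac{1-p}{1-q}\,d\mu .
\]
Let $u$ be either a function of $x$ in $\cU$, or a monotone function of $p$ with values in $[0,1]$. For $d=u-Q_ku$, the left side of \eqref{e:cal} equals $\frac12|P'_ku-Q_ku|$, and $\E[p(1-p)d^2]\le\operatorname{Var}_{Q_k}u$. Therefore
\begin{equation}\label{e:sim}
|P'_ku-Q_ku|\le2t\operatorname{Var}_{Q_k}u+2\eta\qquad(k=0,1).
\end{equation}

\emph{Combining the views.} Train every view on the first $n$ examples of each class, with its own bits, seed and index. By conditional independence, the resulting random functions $p_1,\dots,p_N$ are independent. For a fresh example of class $k$, the vector $(X_i,p_i(X_i))_{i\le N}$ thus has law $\bigotimes_iP'_{ik}$.

Let $f_\theta$ be the rule that outputs $1$ when $\prod_ip_i>\theta\prod_i(1-p_i)$. An average of sections of one of its regions is a monotone function of $p_i$. An average of sections of an admissible region is a function of $x_i$ in $\cU_i$. In both cases, \eqref{e:sim} and Fact~\ref{f:tensor}, with $2t$ in place of $t$, show that the probability of the region changes by at most $2t+4N\eta\le Ct$ when $\bigotimes_iP'_{ik}$ is replaced by $\bigotimes_iQ_{ik}$.

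For the class-conditional laws $\bigotimes_iQ_{ik}$, the likelihood ratio is
\[
\prod_i\frac{p_i}{1-p_i}\cdot\frac{1-q_i}{q_i}.
\]
So their MAP classifier is $f_{\theta^*}$, for the nonrandom number $\theta^*=\prod_iq_i/(1-q_i)$. Under these laws it is at least as accurate as any admissible classifier. Returning to the true laws, we obtain $\E\err(f_{\theta^*})\le\opt+Ct$.

Finally, choose $\theta$ to minimize the error on the unused examples. The Dvoretzky--Kiefer--Wolfowitz inequality, applied in each class to the score $\prod_ip_i/(1-p_i)$, gives $\E\err(f_\theta)\le\E\err(f_{\theta^*})+C/\sqrt n$.
\end{proof}

\begin{fact}\label{f:lower}
For all $N,V,n\ge1$ there are finite spaces $\cX_i$ and families $\cH_i$ of VC dimension at most $V$ with the following property. For every procedure that receives $n$ examples of each class and returns an arbitrary classifier $\hat f$, there is a problem with conditionally independent views on which
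\[
\E\err(\hat f)\ge\opt+c\min\{1,\Delta\}.
\]
That is, the rate $\Delta$ cannot be improved by any way of combining or concatenating the views.
\end{fact}

\begin{proof}
Let $b$ be a large absolute integer, fixed below, and suppose first that $N\ge4^{b+1}$.

\emph{The spaces.} Choose a power of two $q$ with $2^bN^{1/(V+1)}\le q<2^{b+1}N^{1/(V+1)}$. Then $q\le N$. Let $\cX_i=\mathbb F_q^{V+1}$, and let $\cH_i$ consist of the proper linear subspaces and the empty set. A shattered set with at least two points is linearly independent and lies in a proper subspace, so the VC dimension is at most $V$.

Let $U$ be the uniform measure on $\prod_i\cX_i$. Norms below are those of $L^2(U)$. For a hyperplane $W$ through the origin, put $\psi_W=1_W-1/q$. Two distinct hyperplanes are independent events. The functions $\psi_W(x_i)$, over all $W$ and $i$, are therefore orthogonal, with mean zero and squared norm $s=(1-1/q)/q$.

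\emph{The problems.} Put $m=\lceil N/q\rceil$ and $B=2^{bV}$. There are at least $q^V$ hyperplanes, and $mB\le2NB/q\le q^V$. So we can fix $m$ disjoint groups of $B$ hyperplanes. For each $i\le N$ and $j\le m$, draw $W_{ij}$ independently and uniformly from group $j$, and put
\[
g_i=\frac1m\sum_{j=1}^m\psi_{W_{ij}}(x_i),\qquad \rho=\sum_i\|g_i\|^2=\frac{Ns}m\in[1/4,1].
\]
Class $0$ has law $U$. Class $1$ has density $L=\prod_i(1+\alpha g_i)$ with respect to $U$, where $0<\alpha\le1/2$ is chosen below. The classifier that outputs $1$ on a set $A$ has error $\frac12-\frac12G(A)$, where $G(A)=U[1_A(L-1)]$.

\emph{A good admissible classifier.} We use a random formula, in the spirit of \cite{Tal96}. For a list $T$ of tuples $(j_1,\dots,j_N)\in\{1,\dots,m\}^N$, let
\[
A_T=\bigcap_{(j_1,\dots,j_N)\in T}\ \bigcup_{i=1}^N\{x:x_i\in W_{ij_i}\}.
\]
Every section of $A_T$ is an intersection of hyperplanes or the whole space. So $A_T$ is admissible, however long the list is.

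Let $T$ consist of independent uniform tuples, their number being Poisson with mean $\lambda(1-1/q)^{-N}$. One tuple excludes $x$ with probability $\prod_i(1-1/q-g_i)$. Hence
\[
\Pr\nolimits_T(x\in A_T)=e^{-\lambda Z(x)},\qquad Z=\prod_i(1+z_i),\qquad z_i=-\frac{g_i}{1-1/q}.
\]
Here $|z_i|\le1$, $Uz_i=0$ and $\|z_i\|^2\le4/N$. From $(1+z)^4\le1+4z+11z^2$ on $[-1,1]$ we get $\|Z^2\|\le e^{22}$. Independence also gives
\[
UZ=1,\qquad U[ZL]\le e^{-\alpha\rho}\le1-\alpha/8,\qquad\|L-1\|^2\le e^{\alpha^2}-1\le2\alpha^2 .
\]
Since $|e^{-\lambda Z}-1+\lambda Z|\le\lambda^2Z^2/2$, the Cauchy--Schwarz inequality yields
\[
\E_TG(A_T)=U[e^{-\lambda Z}(L-1)]\ge\lambda\alpha/8-e^{22}\lambda^2\alpha .
\]
Take $\lambda=e^{-22}/16$ and $c_0=\lambda/16$. For every choice of the $W_{ij}$, some admissible set then has $G\ge c_0\alpha$.

\emph{No procedure finds one.} Let $\mathcal S$ denote the examples together with the randomness of the procedure, and let $\hat A=\{\hat f=1\}$. Expanding the product $L$ gives $\|L-1-\alpha\sum_ig_i\|^2\le e^{\alpha^2}-1-\alpha^2\le\alpha^4$. Conditioning on $\mathcal S$ and using orthogonality, we find
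\begin{equation}\label{e:adv}
\E G(\hat A)\le\alpha\,\E\Bigl\|\sum_i\E[g_i\mid\mathcal S]\Bigr\|+\alpha^2\le\alpha\sqrt{\rho\kappa}+\alpha^2,
\qquad\kappa=\max_{i,j}\E\sum_W\Pr(W_{ij}=W\mid\mathcal S)^2 .
\end{equation}

The last expectation is the probability of guessing $W_{ij}$ correctly by a draw from its posterior. By Fano's inequality it is at most $(I(W_{ij};\mathcal S)+\log2)/\log B$. Revealing the other hyperplanes can only increase this mutual information. Once they are revealed, $W_{ij}$ affects only view $i$ of the $n$ examples of class $1$. Compare their density $1+\alpha g_i$ with $1+\alpha g_i-(\alpha/m)\psi_{W_{ij}}$, which does not depend on $W_{ij}$ and is at least $1/2$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
I(W_{ij};\mathcal S)\le\frac{2n\alpha^2s}{m^2}\le\frac{2n\alpha^2q}{N^2}\le2^{b+2}\,V\,\frac{\alpha^2}{\Delta^2}.
\]

Fix $b$ with $\sqrt{3/b}\le c_0/4$, and take $\alpha=\min\{c_0/4,\,2^{-b/2-1}\}\min\{1,\Delta\}$. The information is then at most $V$, so $\kappa\le3/b$, and \eqref{e:adv} gives $\E G(\hat A)\le c_0\alpha/2$. The excess error, averaged over the $W_{ij}$, is at least $c_0\alpha/4$. Some choice of them attains this average.

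\emph{Few views.} If $N<4^{b+1}$, then $\Delta\le C\sqrt{V/n}$, and the classical one-view argument suffices. Make all views but the first constant. Let $\cX_1$ consist of $J=\lceil V/2\rceil$ pairs of points, and let $\cH_1$ be the family of subsets that omit one fixed point. Its VC dimension is $2J-1\le V$, and every classifier is admissible. Let class $0$ be uniform, and let class $1$ give masses $(1\pm\alpha)/(2J)$ to the points of each pair, in an unknown order. Reversing one pair changes the law of the sample by relative entropy at most $Cn\alpha^2/J$, and a wrong decision at one point costs $\alpha/(4J)$. Assouad's lemma \cite{Tsybakov}, with $\alpha=c\min\{1,\sqrt{V/n}\}$, gives the claim.
\end{proof}

The procedure of Fact~\ref{f:product} solves a large game. The last fact gives up the optimal sample size in exchange for efficiency. It also allows any number of classes, unknown priors and dependent views. Its proof applies the boosting method of \cite{HKRR,GHKRW} to a simulated problem, as in \cite{MPV,DT}.

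\begin{definition}
A \emph{learner} for $\cH_i$ is given $\gamma>0$ and independent samples of a pair $(X_i,Z)$ with $|Z|\le1$. With any prescribed confidence, it returns a function $u:\cX_i\to[-1,1]$ such that $\E[Zu(X_i)]\ge\sup_{S\in\cH_i}\E[Z1_S(X_i)]-\gamma$.
\end{definition}

\begin{fact}\label{f:efficient}
Consider any problem with $K$ classes. Let $\delta=\sum_k\pi_k\delta_k$, where $\delta_k$ is the total variation distance between the law of $X$ given $Y=k$ and $\bigotimes_iP_{ik}$. Given $0<\varepsilon<1$ and a learner for each $\cH_i$, one can find a product rule $\hat f$ that satisfies
\[
\err(\hat f)\le\opt+2\delta+\varepsilon
\]
with probability at least $1-\varepsilon$. The number of calls to the learners, their inverse accuracies and failure probabilities, and the numbers of further examples, function evaluations and arithmetic operations are all polynomial in $N$, $K$ and $1/\varepsilon$.
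\end{fact}

\begin{proof}
Put $\gamma=\varepsilon/(22NK)$ and $\beta=\gamma/(2K)$. Let $\Sigma$ be the set of probability vectors in $\mathbb R^K$ with all entries at least $\beta$. We maintain functions $p_i:\cX_i\to\Sigma$, initially uniform. Let $\mu_i$ be the law of $X_i$, and define
\[
Z_{ik}=1_{\{Y=k\}}-p_{ik}(X_i),\qquad q_{ik}=\mu_ip_{ik},\qquad dQ_{ik}=\frac{p_{ik}}{q_{ik}}\,d\mu_i .
\]
Since $\E Z_{ik}=\pi_k-q_{ik}$, every $S\subseteq\cX_i$ satisfies
\begin{equation}\label{e:res}
\pi_k|P_{ik}(S)-Q_{ik}(S)|\le|\E[Z_{ik}1_S(X_i)]|+|\E Z_{ik}| .
\end{equation}

Each round uses fresh examples. It starts by computing estimates $\hat q_{ik}$ of $q_{ik}\ge\beta$, correct within a factor $e^{\gamma}$. Let $\hat f$ be the product rule with confidences $p_{1k}$ and, for $i\ge2$, $p_{ik}/\hat q_{ik}$. For each pair $(i,k)$, form the following candidate functions $u$:
\begin{itemize}
\item the constants $\pm1$;
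\item the outputs of the learner on $Z_{ik}$ and on $-Z_{ik}$, with accuracy $\gamma$;
\item the functions $\pm1_S$ for $\lceil C\gamma^{-1}\log(1/\gamma)\rceil$ random $i$-sections $S$ of $\{\hat f=k\}$, where the other coordinates are drawn independently, from $Q_{jk}$ for $j<i$ and from $P_{jk}$ for $j>i$.
\end{itemize}
These coordinates are drawn by rejection sampling, with a polynomial limit on the number of trials. With high probability the limit is reached only for classes with $\pi_k<\gamma$, whose sections may be omitted. Estimate every $\E[Z_{ik}u(X_i)]$ within $\gamma$. If all estimates are below $2\gamma$, return $\hat f$. Otherwise take a candidate whose estimate is at least $2\gamma$, and replace $p_i$ by the Euclidean projection onto $\Sigma$ of $p_i+(\gamma/2)u\,e_k$, where $e_k$ is the $k$-th unit vector.

The vector $\tilde e=(1-K\beta)e_Y+\beta(1,\dots,1)$ lies in $\Sigma$ and is within $\gamma/2$ of $e_Y$ in each entry. The chosen candidate therefore has $\E[(\tilde e_k-p_{ik})u]\ge\gamma/2$. So the update lowers $\E\|p_i(X_i)-\tilde e\|^2$, which starts below $2$, by at least $\gamma^2/4$. There are thus at most $8N/\gamma^2$ updates. Each adds one step to the program for $p_i$, since a section of $\hat f$ is described by the current $p_i$ and $K$ numbers. By Hoeffding's inequality and a union bound, polynomially many examples make all the steps succeed with probability at least $1-\varepsilon$. We include in this event that, in each round and for each $(i,k)$ with $\pi_k\ge\gamma$, a section with $|\E[Z_{ik}1_S]|>3\gamma$ is drawn whenever such sections have probability at least $\gamma$.

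At termination, $|\E Z_{ik}|\le3\gamma$, and $|\E[Z_{ik}1_S]|\le4\gamma$ for all $S\in\cH_i$. The left side of \eqref{e:res} is then at most $7\gamma$ for members of $\cH_i$ and their complements. Its mean over the random sections of $\{\hat f=k\}$ is also at most $7\gamma$, trivially so if $\pi_k<\gamma$. Replace the factors $P_{ik}$ by $Q_{ik}$, in the order $i=1,\dots,N$. The accuracy $\sum_k\pi_k(\bigotimes_iP_{ik})\{f=k\}$ changes by at most $7NK\gamma$, both for admissible $f$ and for $f=\hat f$. Replacing $\pi_k$ by $q_{1k}$ changes it by at most a further $3K\gamma$, and turns it into
\[
\int p_{1,f(x)}(x_1)\prod_{i\ge2}\frac{p_{i,f(x)}(x_i)}{q_{i,f(x)}}\;d\mu_1\cdots d\mu_N .
\]
This integral is at most $1$, and $\hat f$ maximizes its integrand within a factor $e^{2N\gamma}$. Under the laws $\bigotimes_iP_{ik}$, the excess error of $\hat f$ is therefore at most $14NK\gamma+6K\gamma+2N\gamma\le\varepsilon$. Passing to the true laws changes the error of any classifier by at most $\delta$.
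\end{proof}

%--------------------------------------------------------------------
\section{Discussion}
%--------------------------------------------------------------------

By Facts~\ref{f:uniform} and~\ref{f:lower}, for $\varepsilon$ below an absolute constant, the number of examples needed in the worst case to come within $\varepsilon$ of the best admissible classifier is
\[
\Theta\bigl(V\,N^{2-1/(V+1)}/\varepsilon^2\bigr).
\]
Uniform estimates of the probabilities of admissible sets yield a classifier, so no estimator improves on Fact~\ref{f:uniform} either. The product rule of Fact~\ref{f:product} is optimal up to a constant whenever $\log2n\le\sqrt V\,N^{1/4}$, and up to a factor $O(\log 2n)$ in all cases.

This measures what is left of the \emph{curse of dimensionality}. For views in $\mathbb R^d$, the signs of linear functions of $(1,x_1)\otimes\dots\otimes(1,x_N)$ have VC dimension $(d+1)^N$. Their sections are halfspaces, so $V=d+1$, and a product rule matches all of them with polynomially many examples. Gaussian classifiers on the concatenated vector have quadrics as sections. A product rule matches them too, even when the data are far from Gaussian. For scalar views and a convex decision region the joint VC dimension is infinite once $N\ge2$, while $V=2$. In each case the confidences are trained for the purpose, and need not belong to the original model.

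The exact exponent depends on the convention in Definition~\ref{d:adm}. The sets $A_T$ in Fact~\ref{f:lower} have only one section outside $\cH_i$, namely the whole space. If every section is required to lie in $\cH_i$, the upper bounds are unchanged, and for $V\ge2$ the same construction gives the lower bound with $V-1$ in place of $V$. The two rates agree up to a constant when $V\ge\log N$.

We have not determined whether the term $\sqrt{N/n}\,\log2n$ is needed for the product rule, whether the efficiency of Fact~\ref{f:efficient} is compatible with the optimal sample size, or how the optimal rate depends on $K$. Finally, $\delta$ in Fact~\ref{f:efficient} is the distance to the product of the marginals. For binary views, robust estimation \cite{ADKL} handles the distance to the nearest product measure, which can be much smaller.

\end{document}
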